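# RATEWISE EFFICIENCY UNDER ARBITRARY DESIGNS: DIMENSION-FREE BOUNDS FOR NONREGULAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study fixed-design linear regression with a known error density whose squared Hellinger distance from its translate by $t$ is $O(|t|^\alpha)$. For $1<\alpha<2$ we prove that a matrix formed from the $\ell_\alpha$ Lewis weights of the design takes the place of the Fisher information. Its inverse bounds from below the minimax risk of every linear contrast, with a constant independent of the sample size, the dimension and the design. We construct an estimator that attains the bound, again up to such a constant, if the errors have a stretched exponential moment and their density and characteristic function obey power bounds matched to $\alpha$. Both results apply to light-tailed densities that are smooth apart from a zero $|u|^{\zeta-1}$, $1<\zeta<2$, or a cusp of order $q<1/2$. Examples show that the lower bound fails for every $\alpha\le1$, and that $L_p$ estimators with fixed $p$ can be inconsistent under designs that permit a polynomial rate.

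*Key words and phrases:* Cramér-Rao bound, Hellinger distance, Lewis weights, $L_p$ estimator, nonregular regression, ratewise efficient.

## 1. Introduction

Suppose that we observe

$$Y_i=z_i^{\mathrm T}\beta+U_i,\quad i=1,\ldots,n,\tag{1.1}$$

where $\beta\in\mathbb R^d$ is unknown and the errors $U_i$ are independent with density $f$. By a design we mean any $n\times d$ matrix $Z$ of rank $d$ with nonzero rows $z_i^{\mathrm T}$. If $f$ has finite variance and finite Fisher information, the Cramér-Rao inequality and least squares together show that the best mean squared error for a contrast $c^{\mathrm T}\beta$ is of order $c^{\mathrm T}(Z^{\mathrm T}Z)^{-1}c$. This holds for every $n$, $d$, $Z$ and $c$, with constants that depend only on $f$.

Lai and Lee (2008) ask for an analogue of the Cramér-Rao bound when the information is infinite. They consider symmetric densities that behave like $|u|^{\zeta-1}$ near the origin, or have a cusp of order $q$ there. Put $\alpha=\zeta$ if $\zeta\in(0,1)\cup(1,2)$, and $\alpha=2q+1$ if $q<1/2$. For fixed $d$ and identically distributed covariates, they show that regression-equivariant estimators cannot converge faster than $n^{1/\alpha}$. They call an estimator with this rate ratewise efficient, and show that $L_p$ estimators with small $p$ are of this kind. Their results leave open how the attainable accuracy depends on the dimension, the design and the contrast.

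Later work gives partial answers. Lin, Martin and Yang (2019) derive a design-dependent lower bound from a Hellinger information and use it to choose designs. Their bound compares two parameter values. Yi and Neykov (2024) give nonasymptotic results for uniform errors. Compton and Schramm (2026) prove, for standard normal covariates and symmetric unimodal errors, a lower bound on $\|\hat\beta-\beta\|$ which here has order $(d/n)^{1/\alpha}$. For sub-Gaussian covariates and symmetric log-concave errors, they attain their bound up to logarithmic factors without knowing $f$. A density with a zero at its centre is not unimodal, and neither a central zero nor a cusp is compatible with log-concavity.

We show that for such zeros and cusps the statement in the first paragraph remains true once $Z^{\mathrm T}Z$ is replaced by the positive definite solution $J$ of

$$J=\sum_{i=1}^n\big(z_i^{\mathrm T}J^{-1}z_i\big)^{\alpha/2-1}z_iz_i^{\mathrm T}.\tag{1.2}$$

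Section 2 gives the lower bound, which needs only a Hellinger condition with $1<\alpha<2$. Section 3 gives the matching upper bound under smoothness and tail conditions on a known $f$, and Section 4 describes the estimator. Neither bound loses a logarithmic factor. Section 5 shows that the restriction $\alpha>1$ is necessary, and that the ratewise efficiency of $L_p$ estimators is not uniform over designs. Section 6 lists what remains open. The proofs are collected in the Appendix.

## 2. A Lower Bound

Equation (1.2) goes back to Lewis (1978). For $0<\alpha\le2$ it has exactly one solution, because the map

$$(\tau_i)\mapsto\Big(\Big\{z_i^{\mathrm T}\Big(\sum_j\tau_j^{\alpha-2}z_jz_j^{\mathrm T}\Big)^{-1}z_i\Big\}^{1/2}\Big)$$

contracts the distance $\max_i|\log(\tau_i/\tau_i')|$ by the factor $1-\alpha/2$; see Cohen and Peng (2015). Write

$$\sigma(c)=(c^{\mathrm T}J^{-1}c)^{1/2},\qquad\tau_i=\sigma(z_i),\qquad w_i=\tau_i^\alpha,\qquad\mu_i=\tau_i^{\alpha-2}.$$

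The $w_i$ are the Lewis weights. The unit vectors $u_i=J^{-1/2}z_i/\tau_i$ satisfy

$$\sum_iw_iu_iu_i^{\mathrm T}=I,\tag{2.1}$$

so that $w_i\le1$ and $\sum_iw_i=d$. Informally, an observation whose mean is already known to accuracy $\tau$ carries information $\tau^{\alpha-2}$, and (1.2) requires accuracy and information to agree with each other.

Let $\phi$ be the characteristic function of $f$. We use the following conditions.

**(B1)** $\int\{f(u-t)^{1/2}-f(u)^{1/2}\}^2du\le K|t|^\alpha$ for all $t$.

**(B2)** $\mathbb E\exp(|U_1|^\gamma)<\infty$ for some $\gamma\in(0,1)$. There are $s>0$, $b\in(-1,1)$ and $C<\infty$, with $2s-1-b=\alpha$, such that $f(u)\le C|u|^b$ for all $u\ne0$ and, for all large $|\omega|$,
$$|\phi(\omega)|\ge C^{-1}|\omega|^{-s},\qquad|\phi'(\omega)|\le C|\omega|^{-s-1}.$$

**(B3)** $f$ has three continuous derivatives away from 0. For some $\gamma\in(0,1)$, the functions $f'^2/f$, $e^{|u|^\gamma}f$ and $uf^{(j)}$, $j=1,2,3$, are integrable outside every neighbourhood of 0. Moreover
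$$f(u)=f_0+f_1|u|^{s-1}+r(u),\qquad r^{(j)}(u)=o(|u|^{s-1-j})\ \text{ as }u\to0,\quad j=0,\ldots,3,$$
where $f_1\neq0$ and one of the following holds:

- (a) $f_0=0$, $s=\zeta\in(0,1)\cup(1,2)$ and $\alpha=\zeta$;
- (b) $f_0>0$, $s=1+q$ with $0<q<1/2$, and $\alpha=2q+1$.

Condition (B1) is used for the lower bound and (B2) for the upper bound. Condition (B3) describes the singularities in conditions (A3) and (A4) of Lai and Lee (2008), with stronger smoothness and tail requirements but without symmetry. In case (a) the density has a pole if $\zeta<1$ and a zero if $\zeta>1$. Symmetric gamma and Weibull densities are examples. In case (b) it has a cusp, as does $f(u)\propto\exp(-|u|^q)$.

**Lemma 1.** *Condition* (B3) *implies* (B1) *and* (B2) *with the same $\alpha$. The one-sided gamma density with shape $\zeta\in(0,2)$ satisfies* (B1) *and* (B2) *with $\alpha=\zeta$.*

An estimator is regression-equivariant if $\hat\beta(Y+Zt)=\hat\beta(Y)+t$ for all $t$. We write $\preceq$ for the order of quadratic forms.

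**Theorem 1.** *Assume* (B1) *with $1<\alpha<2$. There is $\kappa>0$, depending only on $\alpha$ and $K$, such that for every design, every $c\ne0$, every $\beta_*\in\mathbb R^d$ and every estimator $T$,*

$$\int\mathbb P_\beta\big\{|T-c^{\mathrm T}\beta|\ge\kappa\,\sigma(c)\big\}\,dN(\beta_*,J^{-1})(\beta)\ge\kappa.\tag{2.2}$$

*In particular, every regression-equivariant estimator satisfies* $\mathbb E(\hat\beta-\beta)(\hat\beta-\beta)^{\mathrm T}\succeq\kappa^3J^{-1}$.

Theorem 1 strengthens the usual two-point bound. Under (B1), the argument of Ibragimov and Has'minskii (1981, Section I.6) gives an error of order $\sup\{c^{\mathrm T}t:\|Zt\|_\alpha\le1\}$. By (2.1) and Hölder's inequality,

$$(t^{\mathrm T}Jt)^{1/2}\le\|Zt\|_\alpha\le d^{1/\alpha-1/2}(t^{\mathrm T}Jt)^{1/2}.\tag{2.3}$$

The two-point bound therefore lies between $d^{1/2-1/\alpha}\sigma(c)$ and $\sigma(c)$. We shall see that the lower end is reached by standard orthogonal designs. For fixed $d$ and the random covariates of Lai and Lee (2008), (2.3) and the uniform law of large numbers show that $J$ has order $n^{2/\alpha}$, which returns their rate.

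Two applications of Jensen's inequality also give

$$\sum_i\|z_i\|^\alpha=\sum_iw_i(u_i^{\mathrm T}Ju_i)^{\alpha/2}\ge\operatorname{tr}J^{\alpha/2}\ge d\,(d^{-1}\operatorname{tr}J^{-1})^{-\alpha/2}.$$

Hence $\operatorname{tr}J^{-1}\ge(d/n)^{2/\alpha}$ whenever the mean squared entry of $Z$ is at most one. For $1<\alpha<2$, the order found by Compton and Schramm (2026) is thus a lower bound on the root mean squared error under all such designs, with no shape constraint on $f$.

The proof of Theorem 1 has two parts. We first replace each $Y_i$ by a more informative observation, whose error is regular and has a random but revealed scale. This is a "less noisy" comparison of channels; see Makur and Polyanskiy (2018), and Polyanskiy and Wu (2020) for the method of replacing observations one at a time. The Fisher information of the new experiment is a random matrix with infinite mean. We then show that its expected inverse is at least a constant multiple of $J^{-1}$. Only this second part needs $\alpha>1$.

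## 3. Attainment of the Bound

**Theorem 2.** *Assume* (B2) *with $0<\alpha<2$. There is $C<\infty$, depending only on $f$ and $\alpha$, such that for every design some regression-equivariant estimator, constructed from $f$ and $Z$, satisfies*

$$\mathbb E(\hat\beta-\beta)(\hat\beta-\beta)^{\mathrm T}\preceq CJ^{-1}.$$

Lemma 1 and the two theorems determine the minimax risk.

**Corollary 1.** *Let $f$ satisfy* (B1) *and* (B2) *with $1<\alpha<2$, as it does if it satisfies* (B3) *with a zero or a cusp. Then, for all designs and all $c$,*

$$\inf_T\sup_\beta\mathbb E_\beta(T-c^{\mathrm T}\beta)^2\asymp c^{\mathrm T}J^{-1}c,$$

*with constants depending only on $f$. A single equivariant estimator attains this order for all $c$.*

If all leverages $z_i^{\mathrm T}(Z^{\mathrm T}Z)^{-1}z_i$ are equal, substitution in (1.2) gives

$$J=(n/d)^{2/\alpha-1}Z^{\mathrm T}Z.\tag{3.1}$$

Take, for instance, entries $\pm1$ and orthogonal columns. Under the conditions of Corollary 1, each single coefficient has minimax mean squared error of order

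$$d^{2/\alpha-1}n^{-2/\alpha}.$$

The two-point method gives only $n^{-2/\alpha}$, since $n|t_1|\le\|Zt\|_1\le n^{1-1/\alpha}\|Zt\|_\alpha$. That is also the risk when the other coefficients are known. Orthogonal nuisance coefficients, which leave the order of the risk unchanged in regular models, here cost a power of their number.

This affects the comparison of designs. For the whole vector $\beta$, the criterion of Lin, Martin and Yang (2019) favours large values of $\min_{\|t\|=1}\|Zt\|_\alpha^\alpha$. The balanced one-way layout, scaled so that $Z^{\mathrm T}Z=nI$, has criterion $nd^{\alpha/2-1}$. A replicated full factorial design with entries $\pm d^{-\eta}$ has criterion of order $nd^{-\alpha\eta}$, by Khintchine's inequality. If $0<\eta<1/\alpha-1/2$ and $d$ is large, the criterion prefers the second design. By (3.1), however, its minimax risk is larger by a factor of order $d^{2\eta}$ for every contrast.

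## 4. An Efficient Procedure

Assume (B2) throughout this section. The natural way to exploit a singularity is to compute a pilot estimate and then examine each $Y_i$ in a narrow window around its fitted value. When $d$ is large, some windows miss their targets, and the resulting biases may accumulate in one contrast. Widening the windows until none misses would cost a logarithmic factor.

We let windows miss, but arrange that the bias is *linear* in the error of one pilot, with small coefficients determined by other, independent pilots. The bias can then be bounded in every direction from covariance information alone. The product form of the bias is that of doubly robust estimation with separate samples for the two nuisance estimates, as in Newey and Robins (2018).

### 4.1. Local unbiased statistics

We use deconvolution kernels in the manner of Stefanski and Carroll (1990).

**Lemma 2.** *For every $h>0$ there are functions $\chi_h$, $g_{0,h}$ and $g_{1,h}$ such that, for all $y$ and $j=0,1$,*

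$$\mathbb Eg_{j,h}(y+U_1)=y^j\chi_h(y),\qquad\operatorname{Var}g_{j,h}(y+U_1)\le Ch^{2j-\alpha}(1+|y|/h),$$

*and $|1-\chi_h(y)|\le C|y|/h$, where $C$ does not depend on $h$ or $y$.*

### 4.2. Independent pilots

Rows of small weight can be divided among the pilots. A row of large weight may be needed by all of them, so we turn its response into several independent, noisier responses. For normal errors this is a familiar device; see Rasines and Young (2023). The next lemma does it exactly for any error with a stretched exponential moment.

**Lemma 3.** *Let $0<\gamma<1$. There is a symmetric random variable $N_0$, with $\mathbb E\exp(|N_0|^\gamma/2)<\infty$, that has the following property. If $\mathbb E\exp(\epsilon|N|^\gamma)<\infty$ for some $\epsilon>0$, then for all large $\lambda$ there is a random vector $(B_1,\ldots,B_4)$, independent of $N$, such that $N+B_1,\ldots,N+B_4$ are independent copies of $\lambda N_0$.*

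Fix $\lambda\ge1$ that works for both $N=U_1$ and $N=N_0$. By adding external noise we can split a response with error $U_1$ into four with independent errors distributed as $\lambda N_0$. By scaling, we can split a response with error $\lambda^jN_0$ into four with errors $\lambda^{j+1}N_0$.

For a set $S$ of rows put $M_S=\sum_{i\in S}\mu_iz_iz_i^{\mathrm T}$, so that the full set gives $J$. Let $\delta=1/2500$, and call row $i$ *heavy at level $k$* if $w_i>\delta10^{-k}$.

**Lemma 4.** *Suppose that $M_S\succeq10^{-k}J$, and let $H$ be the set of rows in $S$ that are heavy at level $k$. Then $S\setminus H$ has a partition into possibly empty sets $S_1,\ldots,S_5$ such that $M_{S_j\cup H}\succeq10^{-k-1}J$ for each $j$.*

### 4.3. The algorithm

Let $k^*$ be the first level $k\ge0$ at which all rows are heavy. For a constant $\Lambda>1$ fixed in the proof, define

$$\vartheta=\frac{4-2\alpha}{4-\alpha},\qquad V_{k^*}=\Lambda^{k^*+1},\qquad V_k=\Lambda^{k+1}V_{k+1}^{\vartheta}\quad(0\le k<k^*).\tag{4.1}$$

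At level $k$ the algorithm receives a set $S$ with $M_S\succeq10^{-k}J$ and one response $Y_i$ for each $i\in S$. Write $\bar Y_i$ for this response minus the known mean of its error.

*Step 1.* If $k=k^*$, return $M_S^{-1}\sum_{i\in S}\mu_iz_i\bar Y_i$. Otherwise take $H,S_1,\ldots,S_5$ from Lemma 4.

*Step 2.* Split each response in $H$ into four. For $j=1,\ldots,4$, run the algorithm at level $k+1$ on $S_j\cup H$, using the $j$th copies on $H$. Call the result $\tilde\beta_j$.

*Step 3.* For $i\in S_5$, let $p_i$ be the median of $z_i^{\mathrm T}\tilde\beta_2$, $z_i^{\mathrm T}\tilde\beta_3$ and $z_i^{\mathrm T}\tilde\beta_4$. With $h_i=V_{k+1}^{2/(4-\alpha)}\tau_i$, put
$$D_i=g_{1,h_i}(Y_i-p_i)+(p_i-z_i^{\mathrm T}\tilde\beta_1)\,g_{0,h_i}(Y_i-p_i).$$
For $i\in H$ put $D_i=\bar Y_i-z_i^{\mathrm T}\tilde\beta_1$, using the response received before splitting.

*Step 4.* With $F=S_5\cup H$, return $\tilde\beta_1+M_F^{-1}\sum_{i\in F}\mu_iz_iD_i$.

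The estimator of Theorem 2 is the output at level 0 for the full data set, averaged over the external noise.

## 5. Two Counterexamples

The first example shows that Theorem 1 does not extend to any $\alpha\le1$. Take $\beta=(\theta,\gamma_1,\ldots,\gamma_m)^{\mathrm T}$ and the paired observations

$$Y_{j1}=\gamma_j+U_{j1},\qquad Y_{j2}=\theta-\gamma_j+U_{j2},\qquad j=1,\ldots,m.\tag{5.1}$$

**Proposition 1.** *Let $f$ be the one-sided gamma density with shape $\zeta\le1$, or the symmetric gamma density with shape $\zeta<3/4$. Then* (B1) *and* (B2) *hold with $\alpha=\zeta$, and the contrast $\theta$ in* (5.1) *has $\sigma(c)\asymp m^{-1/2}$. Nevertheless some estimator of $\theta$ has error $o_p(m^{-1/2})$, uniformly in $\beta$.*

The second example concerns $L_p$ estimation, defined as in Lai and Lee (2008) by minimizing or maximizing $\sum_i|Y_i-z_i\beta|^p$ over a fixed neighbourhood of the true value $\beta_0$. The design lies outside their assumption of identically distributed covariates. It shows that their Corollary 1(iii) cannot be made uniform over designs, even for $d=1$.

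**Proposition 2.** *Let $f$ be symmetric and satisfy* (B3)(a). *Let $\mathcal P\subset(0,\infty)$ be finite, and let $\zeta<\nu<\min\{2,\zeta+\min\mathcal P\}$. Take $d=1$, $z_1=1$ and $z_2=\cdots=z_n=n^{-1/\nu}$.*

(i) *The estimator of Theorem 2 has error $O_p(n^{1/\nu-1/\zeta})$.*

(ii) *Let $\mathcal B$ be a compact interval with $\beta_0$ in its interior. Let $\tilde\beta$ minimize or maximize the $L_p$ criterion over $\mathcal B$, where $p\in\mathcal P$ and the mode of optimization may depend on the data. Then, for all small $\eta>0$,*
$$\limsup_{n\to\infty}\mathbb P(|\tilde\beta-\beta_0|\le\eta)\le\mathbb P(|U_1|\le\eta).$$

## 6. Conclusion and Discussion

For the zeros and cusps of (B3), the matrix $J^{-1}$ gives the minimax risk of every contrast under every design, up to constants determined by $f$. The rate $n^{1/\alpha}$ is the special case of fixed dimension and identically distributed covariates.

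Several questions remain. For the poles of (B3)(a) with $3/4\le\zeta<1$ we have proved the upper bound, but neither the lower bound nor a counterexample. We have not treated the boundary cases $\zeta=2$ and $q=1/2$, where logarithms enter the rate. The lower bound holds all the more when $f$ is unknown, but our estimator uses $f$. Finally, Lemma 4 rests on an existence theorem, and we make no claim about computing time.

## Appendix

Constants $C$ may change from line to line. In the proofs of the theorems and lemmas they never depend on $n$, $d$ or $Z$. In Sections A.2, A.5 and A.6 we reparametrize so that $J=I$. Then $z_i=\tau_iu_i$ and $\mu_iz_iz_i^{\mathrm T}=w_iu_iu_i^{\mathrm T}$.

### A.1. Proof of Lemma 1

Assume (B3) and let $|t|$ be small. The region $|u|\le2|t|$ contributes $O(|t|^\alpha)$ to the integral in (B1). In case (a) this is because $[-3|t|,3|t|]$ has probability $O(|t|^\zeta)$, and in case (b) because the integrand is $O(|t|^{2q})$. The remaining region contributes at most $t^2\int_{|u|>|t|}f'^2/f$. This is $O(|t|^\alpha)$, since $f'^2/f=O(|u|^{\alpha-3})$ near 0. The integral in (B1) never exceeds 2, so (B1) holds for all $t$.

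Take $b=\zeta-1$ in case (a) and $b=0$ in case (b). Then $2s-1-b=\alpha$. The bound $f(u)\le C|u|^b$ is clear near 0. It holds elsewhere because $uf(u)$ has an integrable derivative there and so is bounded.

Write $f(u)=f_0e^{-u^2}+f_1|u|^{s-1}e^{-|u|}+\tilde r(u)$. The function $\tilde r$ obeys the same bounds at 0 as $r$. The middle term has Fourier transform

$$2f_1\Gamma(s)\operatorname{Re}(1-\mathrm i\omega)^{-s}\sim2f_1\Gamma(s)\cos(\pi s/2)|\omega|^{-s},$$

whose derivative is $O(|\omega|^{-s-1})$. The cosine is nonzero because $s\in(0,2)\setminus\{1\}$. For $l=0,1$, split $\int u^l\tilde r(u)e^{\mathrm i\omega u}du$ by a smooth cut-off at $|u|\asymp1/|\omega|$. The inner part is $o(|\omega|^{-s-l})$. So is the outer part, after three integrations by parts, since $s+l<3$. This proves (B2).

For the one-sided gamma density the same argument gives (B1), and (B2) follows from $\phi(\omega)=(1-\mathrm i\omega)^{-\zeta}$ with $s=\zeta$ and $b=\zeta-1$.

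### A.2. Proof of Theorem 1

Write $\operatorname{mmse}(G\mid\cdot)=\mathbb E\{G-\mathbb E(G\mid\cdot)\}^2$. Let $\eta_0,\eta_1,\ldots$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. Given $h_0>0$ and a random variable $X$, put

$$h_k=2^{-k}h_0,\qquad W_k=X+\sum_{j\ge k}h_j\eta_j.$$

The error $W_k-X$ is bounded by $2h_k$. Its Fisher information is at most $\pi^2/h_k^2$, because convolution does not increase information.

**Lemma A.1.** *Assume* (B1). *Let $(G,X,V)$ have any joint law with $G$ and $X$ real and $\mathbb EG^2<\infty$. Let $\ell$ be a random nonnegative integer with $\rho_k=\mathbb P(\ell\ge k)>0$, and let $U$ have density $f$. Suppose that $(G,X,V)$, $U$, $\ell$ and $(\eta_j)$ are independent and that*

$$2K\sum_{k\ge1}(8h_k)^\alpha/\rho_k\le1.\tag{A.1}$$

*Then* $\operatorname{mmse}(G\mid V,X+U)\ge\operatorname{mmse}(G\mid V,\ell,W_\ell)$.

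**Proof.** Let $\mathcal F_k$ be generated by $V,W_0,\ldots,W_k$, and put $G_k=\mathbb E(G\mid\mathcal F_k)$. The same $\sigma$-field is generated by $(V,W_k)$ and $\eta_0,\ldots,\eta_{k-1}$, and the latter variables are independent of $(G,V,W_k)$. Hence $G_k=\mathbb E(G\mid V,W_k)$, and

$$\operatorname{mmse}(G\mid V,\ell,W_\ell)=\mathbb E(G-G_0)^2-\Gamma,\qquad\Gamma=\sum_{k\ge1}\rho_k\mathbb E(G_k-G_{k-1})^2.$$

Put $T=\mathbb E(G-G_0\mid\mathcal F_0,X+U)$. Then $\operatorname{mmse}(G\mid V,X+U)\ge\mathbb E(G-G_0)^2-\mathbb ET^2$. It suffices to prove $\mathbb ET^2\le\Gamma$.

Write $T=T(X+U)$, suppressing the dependence on $(V,W_0)$, and set

$$m(x)=\int T(y)f(y-x)\,dy,\qquad v(x)=\int T(y)^2f(y-x)\,dy.$$

Factor the difference of two densities into the difference and the sum of their square roots. The Cauchy-Schwarz inequality and (B1) give

$$\{m(x)-m(x')\}^2\le2K|x-x'|^\alpha\{v(x)+v(x')\}.$$

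Let $m_k=\mathbb E\{m(X)\mid\mathcal F_k\}$, and let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_{k-1}$. Both $X$ and $X'$ lie within $2h_{k-1}$ of $W_{k-1}$, so $|X-X'|\le8h_k$. Since $\mathbb Ev(X')=\mathbb Ev(X)=\mathbb ET^2$,

$$\mathbb E(m_k-m_{k-1})^2\le\tfrac12\mathbb E\{m(X)-m(X')\}^2\le2K(8h_k)^\alpha\,\mathbb ET^2.$$

As $W_k\to X$, we have $m_k\to m(X)$ in $L_2$. Orthogonality of martingale increments, the Cauchy-Schwarz inequality and (A.1) now give

$$\mathbb ET^2=\mathbb E\{(G-G_0)m(X)\}=\sum_{k\ge1}\mathbb E(G_k-G_{k-1})(m_k-m_{k-1})\le(\Gamma\,\mathbb ET^2)^{1/2}.\qquad\square$$

**Lemma A.2.** *Assume* (2.1), *and let $1/2<a<1$. Let $x_1,\ldots,x_n\ge0$ be independent, with*

$$\mathbb E\min(x_i,1)\le Aw_i,\qquad\mathbb P(x_i>x)\le Aw_ix^{-a}\quad(x\ge1).$$

*Then $\mathbb E(I+\sum_ix_iu_iu_i^{\mathrm T})^{-1}\succeq\kappa_0I$, where $\kappa_0>0$ depends only on $a$ and $A$.*

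**Proof.** We first treat stable weights. Take a Poisson process of points $(i,x)$ in $\{1,\ldots,n\}\times(0,\infty)$ with intensity $tw_ix^{-1-a}dx$. Let $\xi_i$ be the sum of the values $x$ with label $i$, which is finite because $a<1$. Put

$$M_t=\sum_i\xi_iu_iu_i^{\mathrm T},\qquad R=(I+M_t)^{-1},\qquad r_i=u_i^{\mathrm T}Ru_i\in(0,1],\qquad\Psi(t)=\|I-\mathbb ER\|,$$

where $\|\cdot\|$ is the operator norm. Since $M_t$ has the law of $t^{1/a}M_1$, the function $\Psi$ is continuous with $\Psi(0)=0$.

The Mecke formula (Last and Penrose (2018, Theorem 4.1)) states that the expected sum of a function over the points of a Poisson process is the integral, against the intensity, of its expectation with that point added. By the Sherman-Morrison formula, adding $(i,x)$ changes $Ru_i$ into $Ru_i/(1+xr_i)$. Put $C_j=\int_0^\infty x^{-a}(1+x)^{-j}dx$ for $j=1,2$. For a unit vector $c$ we obtain

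$$\mathbb E\,c^{\mathrm T}RM_tc=tC_1\sum_iw_i\,\mathbb E\{(c^{\mathrm T}Ru_i)(u_i^{\mathrm T}c)\,r_i^{a-1}\},\tag{A.2}$$

$$\mathbb E\,c^{\mathrm T}RM_tRc=tC_2\sum_iw_i\,\mathbb E\{(c^{\mathrm T}Ru_i)^2r_i^{a-1}\}.\tag{A.3}$$

Absolute convergence in (A.2) follows from $|c^{\mathrm T}Ru_i|\le r_i^{1/2}$. Now $RM_t=I-R$ and $RM_tR=R-R^2\preceq I-R$. So the left side of (A.2) is $\psi=\mathbb E\,c^{\mathrm T}(I-R)c$, and that of (A.3) is at most $\psi$. Applying the Cauchy-Schwarz inequality to (A.2) yields

$$\psi^2\le t^2C_1^2\,\frac{\psi}{tC_2}\sum_iw_i(u_i^{\mathrm T}c)^2\,\mathbb Er_i^{a-1}.$$

By (2.1), therefore,

$$\Psi(t)\le Ct\max_i\mathbb Er_i^{a-1}.\tag{A.4}$$

Suppose that $\Psi(t)\le1/4$. Markov's inequality gives $\mathbb P(r_i\ge1/2)\ge1/2$. If $M^{(1)},\ldots,M^{(k)}$ are independent copies of $M_t$, then $I+k^{-1/a}\sum_jM^{(j)}$ has the law of $I+M_t$ and dominates each of the matrices $k^{-1/a}(I+M^{(j)})$. Taking inverses, we find

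$$\tfrac12\le\mathbb P(r_i\ge\tfrac12)\le\mathbb P(r_i\ge\tfrac12k^{-1/a})^k.$$

Thus $\mathbb P(1/r_i>2k^{1/a})\le1-2^{-1/k}\le1/k$ for every integer $k\ge1$. Because $1-a<a$, it follows that $\mathbb Er_i^{a-1}\le C$.

By (A.4), there is consequently a constant $C_3$, depending only on $a$, such that $\Psi(t)\le1/4$ implies $\Psi(t)\le C_3t$. Then $\Psi$ cannot take the value $1/4$ on $[0,t_0]$, where $t_0=1/(8C_3)$. By continuity,

$$\mathbb E(I+M_{t_0})^{-1}\succeq\tfrac34I.\tag{A.5}$$

It remains to compare $x_i$ with $\xi_i$ at $t=t_0$. For $x\ge1$, using $w_i\le1$,

$$\mathbb P(\xi_i>x)\ge1-\exp(-t_0w_ix^{-a}/a)\ge c_0w_ix^{-a},\qquad c_0=1-e^{-t_0/a}.$$

Choose $B\ge1$ with $AB^{-a}\le\min(c_0,1/2)$. Then $x_i'=x_i1\{x_i>B\}$ is stochastically smaller than $B\xi_i$. Also $\mathbb P(x_i\le B)\ge1/2$, so $\mathbb E(x_i-x_i'\mid x_1',\ldots,x_n')\le2ABw_i$. Matrix inversion is convex and decreasing, and hence

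$$\mathbb E\Big(I+\sum_ix_iu_iu_i^{\mathrm T}\Big)^{-1}\succeq\mathbb E\Big\{(1+2AB)I+\sum_ix_i'u_iu_i^{\mathrm T}\Big\}^{-1}\succeq\frac{\mathbb E(I+M_{t_0})^{-1}}{1+2AB+B}.$$

Now apply (A.5). $\square$

**Proof of the theorem.** We may take $\beta_*=0$ and $\|c\|=1$. Let $\beta\sim N(0,I)$ and $G=c^{\mathrm T}\beta$. Choose $\epsilon>0$ with $1<\alpha-\epsilon$ and $\alpha+\epsilon<2$. For row $i$ define

$$\rho^{(i)}(h)=A_0h^\alpha\max(h/\tau_i,\tau_i/h)^\epsilon,\qquad A_0=4K8^\alpha/(1-2^{-\epsilon}).$$

This function increases continuously from 0 to $\infty$. Choose $h_{i0}$ with $\rho^{(i)}(h_{i0})=1$, put $h_{ik}=2^{-k}h_{i0}$, and let $\mathbb P(\ell_i\ge k)=\rho^{(i)}(h_{ik})$. Summing two geometric series, one on each side of $\tau_i$, verifies (A.1).

Apply Lemma A.1 for $i=1,\ldots,n$ in turn, with $X=z_i^{\mathrm T}\beta$, with fresh auxiliary variables, and with $V$ the current observations in the other rows. Each replacement can only reduce the Bayes risk. At the end, given $(\ell_i)$, we observe each $z_i^{\mathrm T}\beta$ with an independent error of information at most $\pi^2/h_{i\ell_i}^2$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk matrix below by the inverse of the sum of the prior and sample information matrices. It gives

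$$\operatorname{mmse}(G\mid Y)\ge\pi^{-2}\,\mathbb E\,c^{\mathrm T}\Big(I+\sum_ix_iu_iu_i^{\mathrm T}\Big)^{-1}c,\qquad x_i=\tau_i^2/h_{i\ell_i}^2.$$

Since $\mathbb P(h_{i\ell_i}\le h)\le\rho^{(i)}(h)$ for all $h>0$,

$$\mathbb P(x_i\ge x)\le A_0w_i\max\{x^{-(\alpha-\epsilon)/2},x^{-(\alpha+\epsilon)/2}\}.$$

Integration over $(0,1)$ gives $\mathbb E\min(x_i,1)\le Cw_i$. Lemma A.2 therefore applies with $a=(\alpha-\epsilon)/2$, and $\operatorname{mmse}(G\mid Y)\ge\kappa_1$ for some $\kappa_1>0$ depending only on $\alpha$ and $K$.

Finally, let $T_B$ be the truncation of an estimator $T$ to $[-B,B]$. Then

$$\kappa_1\le\mathbb E(T_B-G)^2\le\frac{\kappa_1}4+4B^2\,\mathbb P\big(|T-G|\ge\kappa_1^{1/2}/2\big)+4\,\mathbb E(G^2;|G|>B).$$

As $G$ is standard normal, we can choose $B=B(\kappa_1)$ so that the last term is at most $\kappa_1/4$. This proves (2.2). The error distribution of an equivariant estimator does not depend on $\beta$, which gives the second assertion.

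### A.3. Proof of Lemma 2

Let $k_0$ be a smooth even probability density supported in $\{1\le|\omega|\le2\}$. Put $k_1=\mathrm ik_0'$ and $\chi(y)=\int k_0(\omega)e^{\mathrm i\omega y}d\omega$. Then $\int k_j(\omega)e^{\mathrm i\omega y}d\omega=y^j\chi(y)$ and $|1-\chi(y)|\le2|y|$.

Suppose that the bounds on $\phi$ in (B2) hold for $|\omega|\ge1/h_*$. For $h\le h_*$ put $\chi_h(y)=\chi(y/h)$ and

$$g_{j,h}(y)=h^j\int\frac{k_j(\omega)}{\phi(\omega/h)}\,e^{\mathrm i\omega y/h}d\omega.$$

These functions are real and have the required means. The ratio in the integrand and its derivative in $\omega$ are both $O(h^{-s})$. Integration by parts therefore gives $|g_{j,h}(y)|\le Ch^{j-s}(1+|y|/h)^{-1}$. Since $-1<b<1$,

$$\mathbb Eg_{j,h}(y+U_1)^2\le Ch^{2j-2s+1+b}\int\frac{|v-y/h|^b}{(1+|v|)^2}\,dv\le Ch^{2j-\alpha}(1+|y|/h).$$

For $h>h_*$ take $\chi_h=g_{0,h}=1$ and $g_{1,h}(y)=y-\mathbb EU_1$. The variances are then 0 and $\operatorname{Var}U_1\le Ch^{2-\alpha}$.

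### A.4. Proof of Lemma 3

Fix $\gamma'\in(\gamma,1)$. Let $\psi$ be the inverse Fourier transform of a real, even, compactly supported cut-off function of Gevrey order $1/\gamma'$ that equals 1 on $[-1,1]$. Then $\psi$ is real and even, and $|\psi(x)|\le C\exp(-|x|^{\gamma'}/C)$. Let $\psi_0$ be a dilate of $\psi^2$ whose transform is supported in $[-1/4,1/4]$.

Let $N_0$ have density $p$ proportional to the convolution of $\psi_0$ with $\exp(-|x|^\gamma)$. The transform $\hat p$ is supported in $[-1/4,1/4]$. By subadditivity of $|x|^\gamma$,

$$p(x)\le Ce^{-|x|^\gamma},\qquad p(x-y)\le e^{|y|^\gamma}p(x).$$

Put $P(x)=\prod_{j=1}^4p(x_j)$. For a signed measure $\rho$ on $\mathbb R$ define

$$\|\rho\|_*=\int e^{4|y|^\gamma}|\rho|(dy),\qquad(\rho\star P)(x)=\int P(x_1-y,\ldots,x_4-y)\,\rho(dy).$$

The norm is submultiplicative under convolution, and $|\rho\star P|\le\|\rho\|_*P$.

Let $\nu$ be the law of $N/\lambda$, and let $\rho=\psi-\nu*\psi$. Then $\|\rho\|_*\le\mathbb E\|\psi-\psi(\cdot-N/\lambda)\|_*$. For large $\lambda$ the variable inside the expectation is at most $C\exp(\epsilon|N|^\gamma)$, and it tends to 0 as $\lambda\to\infty$. By dominated convergence, $\|\rho\|_*\le1/2$ for all large $\lambda$. The function

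$$Q=P+\sum_{l\ge1}\rho^{*l}\star P$$

is then integrable and nonnegative.

On the support of $\hat P$ the sum $\bar\omega=\omega_1+\cdots+\omega_4$ lies in $[-1,1]$, so $\hat\rho(\bar\omega)=1-\hat\nu(\bar\omega)$. Summing the geometric series gives $\hat\nu(\bar\omega)\hat Q(\omega)=\hat P(\omega)$ there. Off that support both sides vanish. Hence $Q$ is a probability density and $\nu\star Q=P$. Take $(B_1,\ldots,B_4)$ to be $\lambda$ times an independent draw from $Q$.

### A.5. Proof of Lemma 4

We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). It states that finitely many vectors with $\sum v_iv_i^{\mathrm T}=I$ and $\|v_i\|^2\le\delta$ can be partitioned into $r$ classes, each satisfying $\|\sum v_iv_i^{\mathrm T}\|\le(r^{-1/2}+\delta^{1/2})^2$.

Put $v_i=w_i^{1/2}M_S^{-1/2}u_i$ for $i\in S$. For $i\notin H$ we have $\|v_i\|^2\le10^kw_i\le\delta$. For $i\in H$, where $\|v_i\|\le1$, replace $v_i$ by 2500 copies of $v_i/50$. Apply the result with $r=5$. Each class has norm at most $(5^{-1/2}+1/50)^2<9/40$. The five classes sum to $I$, so each dominates $I/10$. Let $S_j$ be the set of rows outside $H$ in class $j$. Adding the missing copies of the rows of $H$ to this class shows that $M_{S_j\cup H}\succeq M_S/10$.

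### A.6. Proof of Theorem 2

In any call at level $k$, the errors in different rows are independent and have variances at most $C\lambda^{2k}$. A row that is not heavy at level $k$ was not heavy at an earlier level, so its error still has density $f$. By Lemma 3, the four pilots and the responses in $S_5$ are mutually independent.

We show by backward induction that the error $e$ of a call at level $k$ satisfies

$$\mathbb E(c^{\mathrm T}e)^2\le V_k\quad\text{for all unit vectors }c.\tag{A.6}$$

Let $k<k^*$, and suppose that (A.6) holds at level $k+1$. Write $V=V_{k+1}\ge1$ and $B=V^{2/(4-\alpha)}$, so that $h_i=B\tau_i$ and $B^2\ge V$. Put $e_1=\tilde\beta_1-\beta$. For $i\in S_5$ put $y_i=z_i^{\mathrm T}\beta-p_i$ and $\chi_i=\chi_{h_i}(y_i)$.

If $|y_i|>t$, then at least two of three independent fitted values are in error by more than $t$. Thus $\mathbb P(|y_i|>t)\le3(V\tau_i^2/t^2)^2$, and

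$$\mathbb E|y_i|^l\le C(V\tau_i^2)^{l/2},\qquad l=1,2,3.\tag{A.7}$$

By Lemma 2, the conditional mean of $D_i$ given the pilots is

$$(y_i+p_i-z_i^{\mathrm T}\tilde\beta_1)\chi_i=-\chi_iz_i^{\mathrm T}e_1.$$

Write $D_i=-\chi_iz_i^{\mathrm T}e_1+\varepsilon_i$ for $i\in S_5$. For $i\in H$ write $D_i=-z_i^{\mathrm T}e_1+N_i$, where $N_i$ is the centred error. Let $t_i=z_i^{\mathrm T}M_F^{-1}c$. Then

$$q_F:=\sum_{i\in F}\mu_it_i^2=c^{\mathrm T}M_F^{-1}c\le10^{k+1},$$

and Step 4 gives

$$c^{\mathrm T}e=e_1^{\mathrm T}\sum_{i\in S_5}\mu_it_i(1-\chi_i)z_i+\sum_{i\in S_5}\mu_it_i\varepsilon_i+\sum_{i\in H}\mu_it_iN_i=:E_1+E_2+E_3.$$

The vector multiplying $e_1$ in $E_1$ depends only on $\tilde\beta_2,\tilde\beta_3,\tilde\beta_4$, so it is independent of $e_1$. Also $\|\sum\mu_ia_iz_i\|^2\le\sum\mu_ia_i^2$ for any numbers $a_i$, because $\sum\mu_iz_iz_i^{\mathrm T}\preceq I$. The induction hypothesis, Lemma 2 and (A.7) give

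$$\mathbb EE_1^2\le V\sum_{i\in S_5}\mu_it_i^2\,\mathbb E(1-\chi_i)^2\le Cq_FV^2/B^2=Cq_FV^\vartheta.$$

Given the pilots, the $\varepsilon_i$ are independent and centred. By Lemma 2, (A.7), the independence of $y_i$ and $e_1$, and the inequality $V\tau_i^2\le h_i^2$,

$$\mathbb E\varepsilon_i^2\le Ch_i^{-\alpha}\,\mathbb E\Big[\big\{h_i^2+y_i^2+(z_i^{\mathrm T}e_1)^2\big\}\Big(1+\frac{|y_i|}{h_i}\Big)\Big]\le Ch_i^{2-\alpha}.$$

Since $\mu_ih_i^{2-\alpha}=B^{2-\alpha}=V^\vartheta$, we get $\mathbb EE_2^2\le Cq_FV^\vartheta$.

For $i\in H$ we have $\mu_i=w_i^{1-2/\alpha}\le(10^k/\delta)^{2/\alpha-1}$. The $N_i$ are independent and centred, so

$$\mathbb EE_3^2\le Cq_F\,(10^{2/\alpha-1}\lambda^2)^k.$$

None of these constants depends on $\Lambda$. Since $(c^{\mathrm T}e)^2\le3(E_1^2+E_2^2+E_3^2)$, we can fix $\Lambda$, depending only on $f$ and $\alpha$, so that $\mathbb E(c^{\mathrm T}e)^2\le\Lambda^{k+1}V^\vartheta=V_k$. At level $k^*$ the error consists of $E_3$ alone, with $F=H=S$, and the same estimate starts the induction. This proves (A.6).

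As $0<\vartheta<1$, (4.1) gives, whatever the value of $k^*$,

$$\log V_0\le\log\Lambda\sum_{k\ge0}(k+1)\vartheta^k=\frac{\log\Lambda}{(1-\vartheta)^2}.$$

Replacing $Y$ by $Y+Zt$ shifts every pilot by $t$ and leaves every $D_i$ unchanged, so the output is equivariant by induction. Averaging over the external noise preserves equivariance and, by Jensen's inequality, the bound (A.6).

### A.7. Proofs of Propositions 1 and 2

For Proposition 1, conditions (B1) and (B2) follow from Lemma 1. The residual space of (5.1) consists of the vectors that are constant on each pair and sum to zero. All leverages are therefore equal, and $c^{\mathrm T}(Z^{\mathrm T}Z)^{-1}c=2/m$. Since $1\le n/d\le2$, (3.1) gives $\sigma(c)\asymp m^{-1/2}$.

The sums $Y_{j1}+Y_{j2}$ form a location sample for $\theta$ with error density $f*f$. In the one-sided case this is the gamma density with shape $2\zeta$. If $\zeta<1$, the smallest sum has error $O_p(m^{-1/(2\zeta)})$. If $\zeta=1$, the density is $ue^{-u}$, for which the maximum likelihood estimator is asymptotically normal at rate $(m\log m)^{1/2}$ (Woodroofe (1972)).

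In the symmetric case choose $b$ with $\max(-1,4\zeta-3)<b<\min(0,2\zeta-1)$, which is possible because $\zeta<3/4$. Near 0 the density $f*f$ is $O(|u|^{2\zeta-1})$, $O(|\log|u||)$ or $O(1)$ according as $\zeta$ is less than, equal to or greater than $1/2$. It decays exponentially at infinity, so it is bounded by $C|u|^b$. Its characteristic function is $\{\operatorname{Re}(1-\mathrm i\omega)^{-\zeta}\}^2$. Thus $f*f$ satisfies (B2) with $s=2\zeta$ and exponent $\alpha'=4\zeta-1-b\in(0,2)$. Theorem 2, applied to the location sample, gives error $O_p(m^{-1/\alpha'})$. All these estimators are equivariant, so their error distributions do not depend on $\beta$.

For Proposition 2, part (i) follows from Theorem 2, since $J=\|Z\|_\zeta^2$ when $d=1$. For part (ii), put $\epsilon=n^{-1/\nu}$ and $t=\beta-\beta_0$, and suppose that $|t|\le B$ on $\mathcal B$. Up to a term not involving $t$, the criterion is $|U_1-t|^p+R_n(t)$, where

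$$R_n(t)=\sum_{i\ge2}\big(|U_i-\epsilon t|^p-|U_i|^p\big).$$

The terms with $|U_i|\le2B\epsilon$ contribute $O_p(n\epsilon^{\zeta+p})$, uniformly in $t$. Expand the others to first order in $t$. By symmetry, the total coefficient of $t$ has mean zero, and its variance is at most $Cn\epsilon^2\mathbb E(|U_1|^{2p-2};|U_1|>2B\epsilon)$. The supremum of the total remainder has mean at most $Cn\epsilon^2\mathbb E(|U_1|^{p-2};|U_1|>2B\epsilon)$. Both bounds are

$$O\{n\epsilon^{\min(2,\zeta+p)}\log(1/\epsilon)\}=o(1).$$

Hence $\sup_{|t|\le B}|R_n(t)|\to0$ in probability for each $p\in\mathcal P$.

Let $\eta$ be smaller than the distance from $\beta_0$ to the endpoints of $\mathcal B$. If $|U_1|>\eta$, the values of $|U_1-t|^p$ on $[-\eta,\eta]$ are separated from both its minimum and its maximum over $\mathcal B-\beta_0$ by a positive amount that does not depend on $n$. So $\mathbb P(|U_1|>\eta,\ |\tilde\beta-\beta_0|\le\eta)\to0$, which proves (ii).
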